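# Diffusion Guidance at the Decision Boundary: Universal Exponents for DDIM and DDPM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided diffusion models produce samples that are easier to classify and less varied than real data. Experiments trace this to a loss of probability mass near the boundary between classes. We determine this loss for data with a smooth density on a manifold, in any dimension, when the class is a region with smooth boundary. Without guidance, a sample lands within distance $\varepsilon$ of the boundary with probability of order $\varepsilon$. With guidance strength $\eta>0$, this probability becomes $\exp(-\Theta(\varepsilon^{-2\eta/(1+\eta)}))$ for DDIM and $(C+o(1))\varepsilon^{\lambda(\eta)}$ for DDPM. Here $\lambda(\eta)$ is the spectral gap of the law of the maximum of $1+2\eta$ independent standard Gaussians. Neither exponent depends on the data, the dimension or the shape of the boundary. The same exponents give sharp rates for classification confidence and for the loss of coverage. In particular, the Kullback–Leibler divergence of the true class from the DDIM output is infinite exactly when $\eta\ge1$. For arbitrary compactly supported data, we also prove a dimension-free inequality showing that guided DDPM suppresses each point exponentially in its ambiguity across noise levels.

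## 1 Introduction

Conditional diffusion models are almost always sampled with guidance, which adds a multiple of the gradient of a classifier's log-probability to the score (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). As the multiple grows, the samples match their label more clearly and cover less of the class. Ho and Salimans (2022) illustrated this with a mixture in which each guided class retreats from its neighbors. Zhao and Schwing (2025) gave experimental evidence that guidance works by pushing samples away from decision boundaries. This paper proves that this retreat takes place for a large nonparametric family of distributions, and finds the law that it obeys.

### 1.1 Theory of guidance for diffusion models

Wu, Chen, Li, Wang and Wei (2024) began the rigorous study of guidance with Gaussian mixtures that have one component per class and a shared covariance. They proved that guidance raises classification confidence when the centers are nearly orthogonal, and that it lowers the entropy of the DDIM sampler. They asked for tight quantitative bounds and for a theory beyond this model.

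Further solvable models have been studied since. They include one-dimensional mixtures (Chidambaram et al., 2024), Gaussians (Bradley and Nakkiran, 2025), mixtures with many classes (Ventura et al., 2026), and mixtures guided against a single Gaussian (Pfrommer et al., 2026).

For general data, Li and Jiao (2025) showed that guidance lowers the mean reciprocal confidence of DDPM. Azangulov et al. (2025) proved further confidence bounds and showed that DDPM samples stay in the support of the class. Cao, Wu and Chandramoorthy (2026) proved support preservation for both samplers when the classes occupy disjoint convex sets. The guided density also has exact path representations (Skreta et al., 2025; Jiang and Ma, 2026), from which our analysis starts. To our knowledge, no earlier result determines how much mass guidance leaves near a decision boundary, even in one dimension.

### 1.2 Sampling from classes that touch

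We consider data that lie on a smooth manifold, which may be full-dimensional. The target class is a region $S$ of the manifold, and it meets the other classes along its boundary $\Gamma$. The *margin* of a point is
$$\operatorname{mar}(x)=\operatorname{dist}(x,\Gamma).$$
We also measure the *confidence* $\mathcal P_t(x)$, the posterior probability of the class when $x$ is observed with Gaussian noise of variance $t$.

Guidance is often described as reweighting the class by a power of the classifier. Here the noiseless classifier equals one on the whole class, so that description predicts no effect at all. Everything we find is produced by the sampling dynamics.

### 1.3 A preview of the main contributions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\nu_\eta$ have density $(1+2\eta)\varphi\Phi^{2\eta}$. When $1+2\eta$ is an integer, this is the law of the maximum of that many independent standard Gaussians. Define
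$$\theta(\eta)=\frac{2\eta}{1+\eta},\qquad \lambda(\eta)=\inf_{F}\frac{\int (F')^2\,d\nu_\eta}{\operatorname{Var}_{\nu_\eta}(F)}. \tag{1.1}$$
The table gives the orders of magnitude that we prove. Here $a\in(0,1)$ is fixed.

| | No guidance | Guided DDPM | Guided DDIM |
|---|---|---|---|
| Probability of margin $\le\varepsilon$ | $\varepsilon$ | $\varepsilon^{\lambda}$ | $\exp(-\Theta(\varepsilon^{-\theta}))$ |
| Probability of confidence $\le a$ at noise level $t$ | $t^{1/2}$ | $t^{\lambda/2}$ | $\exp(-\Theta(t^{-\theta/2}))$ |
| Mass of the boundary layer missed by $N$ samples | $N^{-1}$ | $N^{-1/\lambda}$ | $(\log N)^{-1/\theta}$ |

- Section 3 proves the first two rows. Both exponents increase strictly with $\eta$. Stronger guidance therefore improves the rate itself, for every distribution in our family. For DDPM we also obtain the exact asymptotics of the output density.
- Section 4 shows the cost in diversity. The forward Kullback–Leibler divergence of DDIM becomes infinite at $\eta=1$, while that of DDPM is always finite.
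- Section 4 also gives a nonasymptotic bound for DDPM that requires no smoothness and allows random labels.

**Notation.** The constants $C,c>0$ may change from line to line. They may depend on the data, $\eta$, the initialization and the fixed thresholds, but not on the time or the point under consideration. We write $f\asymp g$ for $cg\le f\le Cg$. Throughout, $Z\sim\mathsf N(0,I_d)$, $B$ is a standard Brownian motion, and $\|f\|^2=\mathbb E f(Z)^2$. We set
$$\beta=1+\eta,\qquad \kappa=\eta(1+\eta),\qquad m=\varphi/\Phi.$$
Note that $u+m(u)>0$, since it is the mean of $\mathsf N(u,1)$ conditioned to be positive.

## 2 Preliminaries

### 2.1 Diffusion models with and without guidance

Let $p$ be a compactly supported distribution on $\mathbb R^d$. Fix a label $y$ with prior probability $w>0$ and conditional distribution $p^y$. We index time by the noise variance and put
$$p_t=p*\mathsf N(0,tI_d),\qquad p_t^y=p^y*\mathsf N(0,tI_d),\qquad \mathcal P_t=w\,p_t^y/p_t .$$
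At time zero, $\mathcal P_0=w\,dp^y/dp$.

Let $\mathbb E_{t,x}$ denote expectation over $\xi\sim p$ given $\xi+\sqrt tZ=x$. Let $\mathbb E^y_{t,x}$ denote the same for $\xi\sim p^y$. The two denoisers are $D_t(x)=\mathbb E_{t,x}\xi$ and $D_t^y(x)=\mathbb E^y_{t,x}\xi$. Tweedie's formula gives $\nabla\log p_t(x)=(D_t(x)-x)/t$, so the guidance field is
$$g_t:=\nabla\log\mathcal P_t=(D_t^y-D_t)/t,\qquad |g_t|\le C/t. \tag{2.1}$$

With exact scores, classifier guidance and classifier-free guidance coincide. The DDIM sampler $x_t$ and the DDPM sampler $\bar x_t$ run from $t=T$ down to $t=0$ according to
$$\dot x_t=-\tfrac12\big(\nabla\log p_t^y+\eta g_t\big)(x_t), \tag{2.2}$$
$$d\bar x_{T-s}=\big(\nabla\log p_{T-s}^y+\eta g_{T-s}\big)(\bar x_{T-s})\,ds+d\bar B_s, \tag{2.3}$$
where $\bar B$ is a Brownian motion. Their laws are denoted by $q_t$ and $\bar q_t$. The case $\eta=0$ is conditional sampling without guidance.

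The initial law $q_T=\bar q_T$ is either $p_T^y$ or $\mathsf N(0,vI_d)$ with $0<v<2T$. Setting $t=e^{2\tau}-1$ and multiplying the state by $e^{-\tau}$ gives the Ornstein–Uhlenbeck form used by Wu et al. (2024). The standard Gaussian initialization in that form corresponds to $v=T+1$, which is covered when $T>1$.

### 2.2 Densities of the guided samplers

For a path $Y$, define
$$A_{s,t}(Y)=\frac12\int_s^t|g_{t'}(Y_{t'})|^2\,dt',\qquad\text{and let}\qquad R=\frac{q_T}{p_T^y\,\mathcal P_T^{\eta}} .$$
By compactness of the support, both $\log p_T(x)$ and $\log p_T^y(x)$ equal $-|x|^2/(2T)+O(1+|x|)$. Hence, for some $\iota>0$,
$$|\log R(x)|\le C(1+|x|^2),\qquad \mathbb E\sup_{x\in\operatorname{supp}p} R(x+\sqrt TZ)^{2+\iota}<\infty . \tag{2.4}$$

**Lemma 2.1.** *Let $\eta\ge0$ and $0<t\le T$.*

1. *Along each DDIM trajectory, $q_t(x_t)=p_t^y(x_t)\,\mathcal P_t(x_t)^\eta\,R(x_T)\,e^{-\kappa A_{t,T}(x)}$.*
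2. *Let $Y=\xi+B$, with $\xi\sim p^y$ independent of $B$. The law of the DDPM path has density $\mathcal P_0(\xi)^\eta R(Y_T)e^{-\kappa A_{0,T}(Y)}$ with respect to the law of $Y$. In particular, $\bar x_0$ exists and*
$$\frac{d\bar q_0}{dp^y}(x)=\mathcal P_0(x)^\eta\,\mathbb EW_x,\qquad W_x:=R(x+B_T)\,e^{-\kappa A_{0,T}(x+B)}. \tag{2.5}$$
3. *Given $\bar x_t=x$, the law of $\bar x_0$ is at most $\mathcal P_t(x)^{-\eta}$ times the law of $\xi$ under $\mathbb E^y_{t,x}$.*

We do not claim these identities as new. The weight $\kappa|g_t|^2/2$ appears in Skreta et al. (2025), and the DDIM representation in Jiang and Ma (2026). The Itô calculation for the classifier is used by Li and Jiao (2025) and Azangulov et al. (2025). Appendix A.1 gives a short proof.

## 3 Effect of guidance on classification confidence

Our sharp results hold under the following condition.

**Assumption 3.1.** There are a smooth embedded submanifold $M\subset\mathbb R^d$ of dimension $1\le k\le d$, and a compact domain $S\subset M$ with smooth nonempty boundary $\Gamma$, such that:

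1. In some neighborhood of $S$ in $\mathbb R^d$, the measure $p$ is carried by $M$ and has a smooth positive density with respect to volume on $M$.
2. The label is $y$ exactly on $S$. That is, $w=p(S)$ and $p^y=p(\cdot\mid S)$.

The manifold $M$ has no boundary, and for $k=d$ it is an open set. The class need not be convex or connected. Away from $S$, the distribution $p$ is arbitrary.

**Remark.** The distribution $p_t$ is a Gaussian mixture with shared covariance $tI_d$ and centers drawn from $p$. Stopping at time $t$ gives the guided sampler for this mixture, and $\mathcal P_t$ is the confidence studied by Wu et al. (2024). In our setting a class consists of a continuum of components.

### 3.1 Effect on the DDIM sampler

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $\eta>0$, $a\in(0,1)$ and $\theta=2\eta/(1+\eta)$. Almost surely, $x_0=\lim_{t\downarrow0}x_t$ exists and lies in $S\setminus\Gamma$. For all sufficiently small $\varepsilon$ and $t$,*
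$$\exp(-C\varepsilon^{-\theta})\le\mathbb P\big(\operatorname{mar}(x_0)\le\varepsilon\big)\le\exp(-c\,\varepsilon^{-\theta}),$$
$$\exp(-Ct^{-\theta/2})\le\mathbb P\big(\mathcal P_t(x_t)\le a\big)\le\exp(-c\,t^{-\theta/2}).$$

Any positive amount of guidance thus makes small margins rarer than every power of $\varepsilon$.

The proof is in Appendix B.1. To see where the exponent comes from, take $p$ flat on $\mathbb R$ and $S=[0,\infty)$. With $u=x/\sqrt t$ we have $\mathcal P_t=\Phi(u)$ and $\sqrt t\,g_t=m(u)$, so (2.2) reads
$$2t\,\dot u=-u-(1+\eta)\,m(u).$$
Far on the wrong side of the boundary, $m(u)\approx-u$. The distance to the class then shrinks like $t^{(1+\eta)/2}$, faster than the noise scale $\sqrt t$. A trajectory that is within unit distance of the class at time $b$ therefore reaches the boundary by a time $t$ of order $b^{(1+\eta)/\eta}$.

The equation has no fixed point, so the trajectory crosses the boundary and travels a further distance of order $\sqrt t$. To end with margin $\varepsilon$, it must still be far from the class at a time $b\asymp\varepsilon^\theta$. This has probability $e^{-\Theta(1/b)}$.

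### 3.2 Effect on the DDPM sampler

Noise can hold a DDPM trajectory near the boundary, at a constant cost for each halving of the noise level. This leads to a power law.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $\eta\ge0$, $a\in(0,1)$ and $\lambda=\lambda(\eta)$.*

1. *The density $G=d\bar q_0/dp^y$ in (2.5) satisfies $G\asymp\operatorname{mar}^{\lambda-1}$ on $S\setminus\Gamma$. There is a continuous function $H:\Gamma\to(0,\infty)$ such that*
$$\lim_{S\setminus\Gamma\,\ni\,x\to z}\ \frac{G(x)}{\operatorname{mar}(x)^{\lambda-1}}=H(z)\qquad\text{for every }z\in\Gamma .$$
2. *As $\varepsilon\to0$, $\varepsilon^{-\lambda}\,\mathbb P(\operatorname{mar}(\bar x_0)\le\varepsilon)$ converges to a positive constant.*
3. *For all sufficiently small $t$, $\mathbb P(\mathcal P_t(\bar x_t)\le a)\asymp t^{\lambda/2}$.*

The proof is in Appendix B.3. In logarithmic time, the rescaled Brownian motion in (2.5) is an Ornstein–Uhlenbeck process. Near $\Gamma$ it is killed at rate approximately $\kappa m^2$, for a duration $\log(1/\operatorname{mar}(x))$. The exponent is therefore a principal eigenvalue. This way of obtaining power laws is classical for Brownian motion and square-root boundaries (Breiman, 1967). The next result, proved in Appendix B.2, identifies the eigenvalue.

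**Proposition 3.4.** *Let $\alpha$ be the lowest eigenvalue of $\mathcal L=-\partial_u^2+u\,\partial_u+\kappa m(u)^2$ on $L^2(\varphi)$. Then $\lambda(\eta)=1+\alpha$. The function $\lambda$ is continuous and strictly increasing, and*
$$\lambda(\eta)=1+\eta\int\frac{\varphi^3}{\Phi^2}+o(\eta)\quad(\eta\to0),\qquad \lambda(\eta)\sim\tfrac12\log\eta\quad(\eta\to\infty).$$

Both samplers show diminishing returns. The DDPM exponent grows only logarithmically, and the DDIM exponent stays below $2$.

## 4 Effect of guidance on distribution diversity

We measure diversity by how well the output covers the true class.

### 4.1 Classes with a smooth boundary

Given $N$ independent outputs, let $U_N$ be the $p^y$-mass of the points whose margin is smaller than that of every output. For an exact sampler, $U_N$ is of order $1/N$.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $\eta>0$.*

1. *For DDIM, $\mathrm{KL}(p^y\,\|\,q_0)$ is finite if $\eta<1$ and infinite if $\eta\ge1$.*
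2. *For DDPM, $\mathrm{KL}(p^y\,\|\,\bar q_0)$ is always finite, and $\chi^2(p^y\,\|\,\bar q_0)$ is finite if and only if $\lambda(\eta)<2$.*
3. *For DDIM, $U_N\asymp(\log N)^{-(1+\eta)/(2\eta)}$ with probability tending to one. For DDPM, $N^{1/\lambda}U_N$ converges in law to a Weibull distribution with shape parameter $\lambda$.*

The proof is in Appendix C.1. The threshold $\eta=1$ is guidance scale $2$ in the common convention, where the scale is $1+\eta$. It is the same for every distribution satisfying Assumption 3.1. The second statement gives another such threshold. Once $\lambda(\eta)\ge2$, even the exact importance weights that restore the class from DDPM samples have infinite variance.

### 4.2 Arbitrary data distributions

Without Assumption 3.1 there may be no boundary to speak of. A point can still be ambiguous, in the sense that the classifier disagrees with itself on noisy copies of that point. Define
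$$\operatorname{Amb}(x)=\int_0^T\operatorname{Var}\big[\mathcal P_t(x+\sqrt tZ)\big]\,\frac{dt}{2t}.$$

**Theorem 4.2.** *For every compactly supported $p$, every label with $w>0$, every $\eta>0$, and $p^y$-almost every $x$,*
$$\frac{d\bar q_0}{dp^y}(x)\le\mathcal P_0(x)^\eta\,\big(\mathbb ER(x+\sqrt TZ)^2\big)^{1/2}\exp\Big(-\frac{\kappa}{1+6\kappa}\operatorname{Amb}(x)\Big).$$

The proof is in Appendix C.2. With the initialization $p_T^y$, the middle factor tends to $w^{-\eta}$ as $T\to\infty$. The bound is then the familiar tilt $(\mathcal P_0/w)^\eta$ multiplied by a penalty for ambiguity, with no constant depending on the dimension.

The exponential form of the penalty cannot be improved. Under Assumption 3.1, Lemma A.1(c) and (d) give $\operatorname{Amb}(x)\sim\frac1{12}\log(1/\operatorname{mar}(x))$ near $\Gamma$, and Theorem 3.3 shows that the density decays like a power of the margin.

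## 5 Conclusion and discussion

Near a smooth decision boundary, guidance follows a law whose exponent depends only on the sampler and the guidance strength. The same depletion of mass accounts for higher confidence and for lower coverage. DDIM and DDPM have identical outputs without guidance under exact initialization, but their behavior at the boundary differs in kind for every $\eta>0$.

Our results concern exact scores, continuous time and a constant guidance strength. The constants in Section 3 depend on the data and the dimension, and so does the scale at which the asymptotics begin. It would be useful to find the corresponding laws for discretized samplers and for guidance schedules. Boundaries with corners, and boundaries that meet the edge of the support, also remain open.

## Appendix A. Proofs of preliminary results

### A.1 Proof of Lemma 2.1

The heat equations for $p_t$ and $p_t^y$ give
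$$\partial_t\log\mathcal P_t=\tfrac12\Delta\log\mathcal P_t+\langle\nabla\log p_t^y,g_t\rangle-\tfrac12|g_t|^2. \tag{A.1}$$
Let $\pi_t=p_t^y\mathcal P_t^\eta$. The drift in (2.2) is $-\frac12\nabla\log\pi_t$. It is smooth and uniformly Lipschitz on $[t,T]$, so the flow is a diffeomorphism. Along a trajectory, the continuity equation and (A.1) give
$$\frac d{dt}\log q_t(x_t)=\tfrac12\Delta\log\pi_t,\qquad \frac d{dt}\log\pi_t(x_t)=\tfrac12\Delta\log\pi_t-\tfrac\kappa2|g_t|^2.$$
Subtracting and integrating proves the first claim.

Along the unguided DDPM sampler, Itô's formula and (A.1) give $d\log\mathcal P=\frac12|g|^2ds+\langle g,d\bar B_s\rangle$. Since $g$ is bounded on $[t,T]$, Girsanov's theorem applies. For a common starting point, the guided path on $[t,T]$ has density
$$\exp\Big(\eta\int\langle g,d\bar B\rangle-\eta^2A_{t,T}\Big)=\Big(\frac{\mathcal P_t(\bar x_t)}{\mathcal P_T(\bar x_T)}\Big)^\eta e^{-\kappa A_{t,T}} \tag{A.2}$$
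with respect to the unguided path.

The unguided path started from $p_T^y$ has the law of $Y$. Changing the initialization multiplies (A.2) by $q_T/p_T^y$, and the result is at most $R(Y_T)$, which is integrable. Martingale convergence for the posterior of the label gives $\mathcal P_t(Y_t)\to\mathcal P_0(\xi)$ almost surely. Letting $t\downarrow0$ proves the second claim.

Formula (A.2) holds from any starting time and point, and its right side is at most the starting value of $\mathcal P^{-\eta}$. The unguided endpoint follows the class posterior. This proves the third claim. ∎

### A.2 The denoisers near the class

Let $r(x)=\operatorname{dist}(x,S)$. For $x$ near $S$, let $\Pi x$ and $\Pi_Sx$ be the nearest points of $M$ and of $S$.

Fix a smooth function $\rho$ on $M$ that is positive on $S\setminus\Gamma$, negative off $S$, and equal near $\Gamma$ to the signed geodesic distance to $\Gamma$. Extend it near $S$ by $\rho(x)=\rho(\Pi x)$, and from there to a smooth compactly supported function on $\mathbb R^d$. Near $S$,
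$$\langle\nabla\rho(x),x-\Pi x\rangle=0. \tag{A.3}$$
On $S$ we have $\rho\asymp\operatorname{mar}$, and their ratio tends to one at $\Gamma$. Write $\rho_-=\max(-\rho,0)$. For $z\in\Gamma$, let $n_z=\nabla\rho(z)$, the inward unit normal to $\Gamma$ within $M$.

**Lemma A.1.** *Under Assumption 3.1 there is $\bar r>0$ such that the following hold for $0<t\le T$ and $r(x)\le\bar r$. In (d) and (e), $L\ge1$ is any fixed number.*

*(a) $|\Pi_Sx-\Pi x|\le C\rho_-(x)\le C'r(x)$, and $\langle x-\Pi_Sx,x-\Pi x\rangle\ge-Cr(x)^3$.*

*(b) $\mathbb E_{t,x}|\xi-\Pi x|^2\le Ct$, $\ \mathbb E^y_{t,x}|\xi-\Pi_Sx|^2\le Ct$, and $|D_t(x)-\Pi x|\le Ct$.*

*(c) $|g_t(x)|\le C(\sqrt t+\rho_-(x))/t$. If $\rho(x)>0$, then $1-\mathcal P_t(x)\le Ct/\rho(x)^2$ and $|g_t(x)|\le C/\rho(x)$.*

*(d) If $z\in\Gamma$, $|x-z|\le Lt^{9/20}$ and $v=\langle x-z,n_z\rangle/\sqrt t$, then*
$$\sqrt t\,g_t(x)=m(v)\,n_z+O(t^{3/10}),\qquad \mathcal P_t(x)=\Phi(v)+O(t^{3/10}).$$

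*(e) If $u=\rho(x)/\sqrt t\in[-L,L]$, then $\sqrt t\,\langle\nabla\rho(x),g_t(x)\rangle-m(u)\to0$ uniformly as $t+r(x)\to0$.*

*Proof.* It suffices to treat small $t$, since all the quantities are bounded otherwise.

Cover $S$ by finitely many charts $F:K_0\to M$, where $K_0\subset\mathbb R^k$ is a ball and $F^{-1}(S)$ is either $K_0$ or the half-ball $\{\zeta_1\ge0\}$. Take them small, with the sets $F(K_0/3)$ still covering $S$. If $\bar r$ is small, each $x$ with $r(x)\le\bar r$ has a chart with three properties:

- The function $V(\zeta)=|x-F(\zeta)|^2/2$ satisfies $cI\preceq\nabla^2V\preceq CI$ on $K_0$.
- The nearest points $\Pi x$ and $\Pi_Sx$ lie in $F(K_0/2)$. By convexity, they are unique.
- The part of $\operatorname{supp}p$ outside the chart is at distance at least $2\bar r$ from $x$.

Both posteriors give mass $O(e^{-c/t})$ to the complement of the chart. Inside it, their densities are proportional to $he^{-V/t}$ on a convex set $K$, equal to $K_0$ or $F^{-1}(S)$. Here $h$ is smooth and bounded above and below.

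(a) Let $\zeta^*=F^{-1}(\Pi x)$. Then $V(\zeta)-V(\zeta^*)\asymp|\zeta-\zeta^*|^2$, and some point of $S$ is within $\rho_-(x)$ of $\Pi x$. This gives the first inequality. The second holds because $\rho$ is Lipschitz and nonnegative on $S$. For the last, write the inner product as $|x-\Pi x|^2+\langle\Pi x-\Pi_Sx,x-\Pi x\rangle$. The vector $x-\Pi x$ is normal to $M$, and the normal component of a short chord of $M$ is at most $C$ times its squared length.

(b) Let $\zeta_K$ minimize $V$ on $K$. The field $(\zeta-\zeta_K)e^{-V/t}$ has nonnegative flux through $\partial K$, because $K$ is convex. By the divergence theorem,
$$\int_K\langle\zeta-\zeta_K,\nabla V\rangle e^{-V/t}\le kt\int_Ke^{-V/t}.$$
Strong convexity gives $\langle\zeta-\zeta_K,\nabla V(\zeta)\rangle\ge c|\zeta-\zeta_K|^2$. Both second moment bounds follow.

For $K=K_0$, integrating $\nabla(he^{-V/t})$ shows that the posterior mean of $\nabla V$ is $O(t)$, since the boundary term is exponentially small. Also $\nabla V(\zeta)=\nabla^2V(\zeta^*)(\zeta-\zeta^*)+O(|\zeta-\zeta^*|^2)$. So the posterior mean of $\zeta-\zeta^*$ is $O(t)$, and expanding $F$ gives $|D_t(x)-\Pi x|\le Ct$.

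(c) The first bound follows from (2.1), (a) and (b). If $\rho(x)>0$, every point of $\operatorname{supp}p\setminus S$ is at distance at least $c\rho(x)$ from $\Pi x$. Chebyshev's inequality then bounds $1-\mathcal P_t(x)$. If $\mathcal P_t(x)<1/2$, it follows that $\rho(x)\le C\sqrt t$, and the first bound gives $|g_t(x)|\le C/\rho(x)$. Otherwise, by Cauchy–Schwarz,
$$t|g_t(x)|=\frac{\big|\mathbb E_{t,x}[(\xi-D_t(x))\mathbf 1_{\xi\notin S}]\big|}{\mathcal P_t(x)}\le C\sqrt t\,\sqrt{1-\mathcal P_t(x)}\le\frac{Ct}{\rho(x)}.$$

(d) Use Fermi coordinates for $\Gamma$ in $M$, centered at $z$. Thus $F(0)=z$, $\rho(F(\zeta))=\zeta_1$, and $DF(0)$ is an isometry taking $e_1$ to $n_z$. These charts have derivatives bounded uniformly in $z$. Write $x-z=DF(0)\zeta_0+x_\perp$ with $x_\perp$ normal to $M$ at $z$, and put $\ell=t^{9/20}$. On $|\zeta|\le4L\ell$,
$$V(\zeta)=\tfrac12|\zeta-\zeta_0|^2+\tfrac12|x_\perp|^2+O(\ell^3),\qquad h(\zeta)=h(0)(1+O(\ell)).$$
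On this region, the two posteriors therefore agree with $\mathsf N(\zeta_0,tI_k)$ and with its conditioning on $\zeta_1\ge0$, up to a factor $1+O(\ell^3/t)=1+O(t^{7/20})$.

Points outside the region are at distance at least $2L\ell$ from $x$. Meanwhile $S$ has mass at least $ct^{k/2}$ within distance $L\ell+\sqrt t$ of $x$. The complement thus has posterior mass $O(e^{-ct^{-1/10}})$, and the same holds for the two Gaussian laws.

The means of these Gaussian laws differ by $\sqrt t\,m(v)e_1$, and the half-space has probability $\Phi(v)$. The error in $D_t^y-D_t$ is $O(\ell t^{7/20}+\ell^2)=O(t^{4/5})$. This proves (d).

(e) Use the same chart, centered at the point $z\in\Gamma$ geodesically nearest to $\Pi x$. Then $\zeta^*=\rho(x)e_1$ and $\nabla^2V(\zeta)=I+O(|\zeta|+r(x)+\sqrt t)$. Substitute $\zeta=\zeta^*+\sqrt t\,\omega$. The function $e^{-(V(\zeta)-V(\zeta^*))/t}h(\zeta)/h(\zeta^*)$ tends to $e^{-|\omega|^2/2}$ locally uniformly and is bounded by $Ce^{-c|\omega|^2}$. The class becomes $\{\omega_1\ge-u\}$. Dominated convergence gives $\sqrt t\,g_t(x)-m(u)n_z\to0$, and $\nabla\rho(x)-n_z\to0$ as well. ∎

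Combining (a), (c) and (2.1), we obtain
$$|g_t(x)|\le C\big(\sqrt t+r(x)\big)/t\qquad\text{for all }x\in\mathbb R^d. \tag{A.4}$$

## Appendix B. Proofs related to classification confidence

### B.1 Proof of Theorem 3.2

Write $r_t=r(x_t)$, $\rho_t=\rho(x_t)$ and $u_t=\rho_t/\sqrt t$. Dots denote derivatives in the direction of increasing $t$. Equation (2.2) is
$$2t\,\dot x_t=x_t-D_t-\beta tg_t=\beta(x_t-D_t^y)-\eta(x_t-D_t). \tag{B.1}$$

#### Differential inequalities

Suppose $r_t\le\bar r$. By Lemma A.1(b),
$$2t\,\dot x_t=\beta(x_t-\Pi_Sx_t)-\eta(x_t-\Pi x_t)+O(\sqrt t).$$
When $r_t>0$, take the inner product with $\nabla r=(x_t-\Pi_Sx_t)/r_t$. Using $|x_t-\Pi x_t|\le r_t$ and Lemma A.1(a), we get
$$r_t-C\sqrt t\le2t\,\dot r_t\le\beta r_t+Cr_t^2+C\sqrt t. \tag{B.2}$$
This also holds almost everywhere on $\{r_t=0\}$, where $\dot r_t=0$.

By (A.3), (B.1) and Lemma A.1(b),
$$2t\,\dot\rho_t=-\beta t\langle\nabla\rho,g_t\rangle+O(t)=\beta\langle\nabla\rho,\Pi x_t-D_t^y\rangle+O(t). \tag{B.3}$$
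Lemma A.1(c) then gives a constant $C_1$ such that
$$|\dot\rho_t|\le\frac{C_1}{2\sqrt t}\qquad\text{when }\rho_t\ge0. \tag{B.4}$$

For $\xi\in S$, Taylor's formula at $\Pi x_t$ gives
$$0\le\rho(\xi)=\rho_t+\langle\nabla\rho(x_t),\xi-\Pi x_t\rangle+O\big(|\xi-\Pi x_t|^2+r_t|\xi-\Pi x_t|\big).$$
If $u_t\le-1$, then $\sqrt t\le|\rho_t|\le Cr_t$, and Lemma A.1(a) and (b) give $\mathbb E^y_{t,x_t}|\xi-\Pi x_t|^2\le C\rho_t^2$. Averaging the last display yields $\langle\nabla\rho,\Pi x_t-D_t^y\rangle\le-|\rho_t|(1-Cr_t)$. By (B.3),
$$2t\,\frac d{dt}\log|\rho_t|\ge\beta-Cr_t\qquad\text{when }u_t\le-1. \tag{B.5}$$

#### Proof of the upper bounds

**Lemma B.1.** *For each $L\ge1$ there are $r_*,t_*,c>0$ with the following property. Suppose $b\le t_*$ and $r_b\le r_*$. Then $r_t\le r_*$ for all $t\le b$, the trajectory converges to a point of $S$, and $u_t>L$ for all $t\le cb^{\beta/\eta}$.*

*Proof.* By (B.3) and Lemma A.1(e), for $u_t\in[-1,L]$ we have $2t\dot u_t=-u_t-\beta m(u_t)+o(1)$ as $t+r_t\to0$. Since $u+\beta m(u)>0$, we can choose $r_*<\bar r$ and $t_*\le1$ so that
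$$2t\,\dot u_t\le-c\qquad\text{whenever }u_t\in[-1,L],\ r_t\le r_*,\ t\le t_*. \tag{B.6}$$
Decrease $t_*$ so that, by (B.2), $r_t$ is strictly increasing whenever it is near $r_*$. Then $r_b\le r_*$ forces $r_t\le r_*$ for all $t\le b$.

The left inequality in (B.2) says that $\frac d{dt}(r_t/\sqrt t)\ge-C/t$. Hence
$$r_t\le\sqrt t\,\big(r_*/\sqrt b+C\log(b/t)\big),\qquad\int_0^b\frac{r_t}t\,dt\le C.$$
Since $|\dot x_t|\le C(r_t+\sqrt t)/t$, the trajectory converges, and its limit lies in $S$.

Suppose now that $u_s\le L$ at some time $s\le b$. By (B.6), there are two possibilities. Either $b\le Cs$, or there is $s'\in[s,\min(Cs,b)]$ such that $u_t\le-1$ on $[s',b]$. In the second case, integrating (B.5) gives
$$Cr_*\ge|\rho_b|\ge c\sqrt{s'}\,(b/s')^{\beta/2}.$$
In both cases $b^\beta\le Cs^\eta$, which proves the lemma. ∎

Choose $L\ge C_1+1$ so large that $u_t>L$ implies $\mathcal P_t(x_t)>a$, using Lemma A.1(c). On the event $\{r_b\le r_*\}$, Lemma B.1 and (B.4) give
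$$\mathcal P_t(x_t)>a\ \text{ for all }t\le cb^{\beta/\eta},\qquad\operatorname{mar}(x_0)\ge cb^{\beta/(2\eta)}. \tag{B.7}$$

By Lemma 2.1, $q_b(x_b)\le R(x_T)p_b^y(x_b)$. For every $\Lambda>0$, therefore,
$$\mathbb P(r_b>r_*)\le\mathbb P(R(x_T)>\Lambda)+\Lambda\,\mathbb P(\sqrt b\,|Z|>r_*).$$
Take $\Lambda=\exp(r_*^2/(8b))$. By (2.4) and the Gaussian tails of $x_T$, the right side is at most $Ce^{-c/b}$.

Letting $b\to0$ shows that $x_0$ exists in $S\setminus\Gamma$ almost surely. Taking $b=C\varepsilon^\theta$ and $b=Ct^{\theta/2}$ in (B.7) gives the two upper bounds.

#### Proof of the lower bounds

**Lemma B.2.** *Let $x\in S$, $K\ge1$, $0<t\le T$ and $|x'-x|\le K\sqrt t$. Put $\ell=\max(\rho(x),\sqrt t)$. Then*
$$q_t(x')\ge p_t^y(x')\,\mathcal P_t(x')^\eta\exp(-CK^4\ell^{-\theta}),$$
*where $C$ does not depend on $K$.*

*Proof.* Follow the trajectory with $x_t=x'$, and put $J_s=A_{s,T}+|x_T|^2$. By Lemma 2.1 and (2.4), it suffices to show that $J_t\le CK^4\ell^{-\theta}$.

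*Step 1.* The denoisers are bounded, so (B.1) gives $|\frac d{ds}(x_s/\sqrt s)|\le Cs^{-3/2}$. Together with (2.1), this yields
$$J_s\le C(1+|x_s|^2)/s. \tag{B.8}$$

*Step 2.* We claim that
$$r_s\le2K\sqrt s\quad\Longrightarrow\quad J_s\le CK^2s^{-\eta/\beta}. \tag{B.9}$$
Let $e_\tau=r_\tau+C_2\sqrt\tau$. Take $C_2$ so large that $e_T\ge\bar r$ and, by (B.2), $2\tau\dot e_\tau\le\beta e_\tau+Ce_\tau^2$ while $e_\tau\le\bar r$. This is possible because $\beta>1$.

If $e_s\ge\bar r$, then $1/s\le CK^2$, and (B.8) gives the claim. Otherwise let $b>s$ be the first time at which $e_b=\bar r$. On $[s,b]$, the function $\tau^{-\beta/2}e_\tau/(\beta+Ce_\tau)$ is nonincreasing. Hence
$$e_\tau^2\le CK^2s^{-\eta}\tau^\beta=C(\tau/b_*)^\beta,\qquad b_*:=K^{-2/\beta}s^{\eta/\beta}.$$
In particular $b\ge cb_*$, so $J_b\le C/b_*$ by (B.8). By (A.4),
$$A_{s,b}\le C\int_0^\infty\min\{(\tau/b_*)^\beta,1\}\frac{d\tau}{\tau^2}\le\frac C{b_*}.$$
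Adding these bounds proves (B.9).

*Step 3.* Fix a large constant $L$. If $\rho(x)\le LK\sqrt t$, then $t\ge(\ell/LK)^2$. Since $\theta<2$, applying (B.9) at $s=t$ finishes the proof.

Otherwise let $s=(\rho(x)/LK)^2\in(t,T]$. Consider times $\tau\in[t,s]$, for as long as $|x_\tau-x|\le2K\sqrt\tau$. For large $L$ we then have $r_\tau\le\bar r$ and $\rho_\tau\ge\rho(x)/2$. By (B.1) and Lemma A.1(b) and (c),
$$2\tau\dot x_\tau=x_\tau-\Pi x_\tau+O(\tau/\rho(x)).$$
Since $|x_\tau-\Pi x_\tau|\le|x_\tau-x|$, it follows that
$$\frac d{d\tau}\frac{|x_\tau-x|}{\sqrt\tau}\le\frac C{\rho(x)\sqrt\tau}.$$
The integral of the right side over $[t,s]$ is at most $C/L<1$. So the bound $|x_\tau-x|\le2K\sqrt\tau$ persists up to time $s$. Lemma A.1(c) gives $A_{t,s}\le Cs/\rho(x)^2\le C$, and (B.9) gives $J_s\le CK^4\ell^{-\theta}$. ∎

Choose $L_a>0$ with $\Phi(1-L_a)<a$. For $z\in\Gamma$, let $\mathcal B_t(z)$ be the ball of radius $\sqrt t$ centered at $z-L_a\sqrt t\,n_z$. By Lemma A.1(d), for small $t$,
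$$c\le\mathcal P_t\le a\qquad\text{on }\mathcal B_t(z). \tag{B.10}$$
The class has mass at least $ct^{k/2}$ within distance $\sqrt t$ of $z$, so $p_t^y(\mathcal B_t(z))\ge ct^{k/2}$. Lemma B.2, applied with $x=z$, gives
$$\mathbb P\big(x_t\in\mathcal B_t(z)\big)\ge\exp(-Ct^{-\theta/2}).$$
This is the lower bound for confidence. On the same event, Lemma B.1 with $b=t$ and (B.4) give $\operatorname{mar}(x_0)\le C\sqrt t$. Taking $t=c\varepsilon^2$ gives the lower bound for the margin. ∎

### B.2 Proof of Proposition 3.4

Multiplication by $\sqrt\varphi$ turns $\mathcal L$ into the Schrödinger operator on $L^2(\mathbb R)$ with potential
$$u^2/4-1/2+\kappa m(u)^2.$$
A Schrödinger operator whose potential is continuous and tends to infinity has discrete spectrum, and its lowest eigenvalue is simple with a positive eigenfunction (Reed and Simon, 1978, Chapter XIII). Let $\psi>0$ be this eigenfunction for $\mathcal L$, normalized in $L^2(\varphi)$. We have
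$$\alpha=\inf_{f\in C_c^\infty}\frac{\int\big((f')^2+\kappa m^2f^2\big)\varphi}{\int f^2\varphi}. \tag{B.11}$$

Write the density of $\nu_\eta$ as $e^{-U}$. Since $m'=-m(u+m)$, we have $U'=u-2\eta m$ and $U''=1+2\eta m(u+m)$. Substitute $f=\Phi^\eta h$ in (B.11) and integrate the cross term $\eta m(h^2)'$ by parts. The coefficient of $h^2$ becomes
$$(\eta^2+\kappa)m^2-\eta m'+\eta mU'=2\eta m(u+m)=U''-1.$$
Therefore
$$1+\alpha=\inf_{h\in C_c^\infty}\frac{\int\big((h')^2+U''h^2\big)d\nu_\eta}{\int h^2\,d\nu_\eta}.$$
By the integrated Bakry–Émery criterion, the spectral gap of $\nu_\eta$ is the largest $\lambda$ such that $\int((F'')^2+U''(F')^2)\,d\nu_\eta\ge\lambda\int(F')^2d\nu_\eta$ for all test functions $F$ (Bakry, Gentil and Ledoux, 2014, Section 4.8). Setting $h=F'$ gives $\lambda=1+\alpha$.

By (B.11), $\alpha$ is concave in $\kappa$. It is strictly increasing because $m>0$ and a ground state exists. The test function $1$ gives $0\le\alpha\le\kappa\int m^2\varphi$, so $\alpha$ is continuous on $[0,\infty)$.

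As $\kappa\to0$, we have $\int(\psi')^2\varphi\le\alpha\to0$, so $\psi\to1$ in $L^2(\varphi)$. Since $\alpha/\kappa\ge\int m^2\psi^2\varphi$, Fatou's lemma gives $\alpha/\kappa\to\int m^2\varphi$. This is the first expansion.

For large $\kappa$, the potential is at most $(\frac14+o(1))\log\kappa$ on $[\sqrt{\log\kappa},\sqrt{\log\kappa}+1]$. A test function supported there gives $\alpha\le(\frac14+o(1))\log\kappa$.

Conversely, fix $\delta\in(0,1)$ and let $u_0=\sqrt{(1-\delta)\log\kappa}$. Since $m$ is decreasing and $m\ge\varphi$, we have $\kappa m^2\ge\kappa^\delta/(2\pi)$ for $u\le u_0$. For $u>u_0$ we have $u^2/4\ge\frac{1-\delta}4\log\kappa$. Hence $\alpha\sim\frac14\log\kappa\sim\frac12\log\eta$. ∎

### B.3 Proof of Theorem 3.3

For $x\in S\setminus\Gamma$ close to $\Gamma$, let $z$ be its nearest point in $\Gamma$. Put
$$n=n_z,\qquad\varepsilon=\langle x-z,n\rangle,\qquad Y=x+B.$$
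Then $\varepsilon/\operatorname{mar}(x)\to1$ and $\varepsilon/\rho(x)\to1$ uniformly as $x$ approaches $\Gamma$. We estimate $\mathbb E[W_x\mathbf 1_E]$ for an arbitrary event $E\in\sigma(B_t:t\le\varepsilon^2)$.

#### Step 1: a flat boundary

Define
$$A^\flat_s=\int_0^sm\Big(\frac{\varepsilon+\langle B_t,n\rangle}{\sqrt t}\Big)^2\frac{dt}{2t}.$$
In the time variable $\tau=\log(\sqrt t/\varepsilon)$, the process $(Y_t-z)/\sqrt t$ is an Ornstein–Uhlenbeck process with generator $\Delta-u\cdot\nabla$. The weight $e^{-\kappa A^\flat}$ gives it the Feynman–Kac semigroup $e^{-\tau\mathcal L_n}$, where
$$\mathcal L_n=-\Delta+u\cdot\nabla+\kappa m(\langle u,n\rangle)^2.$$
This operator is the sum of $\mathcal L$ in direction $n$ and an Ornstein–Uhlenbeck operator in the other directions. Its lowest eigenvalue is $\alpha$, with eigenfunction $\psi_n=\psi(\langle\cdot,n\rangle)$. The rest of its spectrum lies above $\alpha+\gamma$ for some $\gamma>0$.

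At $\tau=0$ the process is Gaussian, with identity covariance and a mean of norm at most $2$. After weighting by $\mathbf 1_Ee^{-\kappa A^\flat_{\varepsilon^2}}$, its law therefore has a density $h_E$ with respect to $\mathsf N(0,I_d)$ satisfying $\|h_E\|\le e^2$. For $s\ge\varepsilon^2$ and $\|\Psi\|<\infty$, the Markov property and the spectral theorem give
$$\mathbb E\Big[\mathbf 1_Ee^{-\kappa A^\flat_s}\Psi\Big(\frac{Y_s-z}{\sqrt s}\Big)\Big]=\Big(\frac\varepsilon{\sqrt s}\Big)^\alpha\Big[b(E)\,\mathbb E[\psi_n(Z)\Psi(Z)]+O\big((\varepsilon/\sqrt s)^\gamma\|\Psi\|\big)\Big]. \tag{B.12}$$
Here
$$b(E)=\mathbb E[h_E(Z)\psi_n(Z)]=\mathbb E[\mathbf 1_E\,\chi],\qquad\chi=e^{-\kappa A^\flat_{\varepsilon^2}}\,\psi\big(1+\langle B_{\varepsilon^2},n\rangle/\varepsilon\big).$$

The integral defining $A^\flat$ converges at zero almost surely, so $\chi>0$. By Brownian scaling, the law of $\chi$ does not depend on $x$. Thus $b_0:=\mathbb E\chi\in(0,e^2]$ is a constant, and $b(E)$ is bounded below whenever $\mathbb P(E)$ is.

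#### Step 2: comparison with the flat boundary

Let $\sigma=\inf\{t>0:|B_t|>t^{9/20}\}$. For small $t\le\sigma$ we claim that
$$\Big|\,t|g_t(Y_t)|^2-m\Big(\frac{\varepsilon+\langle B_t,n\rangle}{\sqrt t}\Big)^2\Big|\le Ct^{1/10}.$$
Fix a large $L$. If $\varepsilon\le Lt^{9/20}$, the claim follows from Lemma A.1(d), because the value of $m$ is $O(t^{-1/20})$. Otherwise both $\rho(Y_t)$ and $\varepsilon+\langle B_t,n\rangle$ are at least $\varepsilon/4$. Each of the two terms is then at most $Ct/\varepsilon^2\le Ct^{1/10}$, by Lemma A.1(c) and the bound $m(v)\le C/v$ for $v>0$.

Integrating the claim, we obtain for small $s$
$$|A_{0,s}(Y)-A^\flat_s|\le Cs^{1/10}\qquad\text{on }\{\sigma\ge s\}. \tag{B.13}$$
Fix a small $\delta$, let $\varepsilon^2<\delta/2$, and put
$$W^\flat=e^{-\kappa A^\flat_\delta}\,R(Y_T)\,e^{-\kappa A_{\delta,T}(Y)}.$$
On $\{\sigma\ge\delta\}$, (B.13) gives $W_x=(1+O(\delta^{1/10}))W^\flat$.

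#### Step 3: the exceptional paths

The contribution of $\{\sigma<\delta\}$ must be shown to be small relative to $\varepsilon^\alpha$. Let $s=2^{-j}\delta\ge\varepsilon^2$ with $j\ge1$. Then $|x-z|\le2\sqrt s\le s^{9/20}/2$. On $\{s\le\sigma<2s\}$, (B.13) gives
$$W_x+W^\flat\le Ce^{-\kappa A^\flat_s}\,R(Y_T)\,\mathbf 1\Big\{\sup_{s\le t\le2s}|Y_t-z|\ge\tfrac12s^{9/20}\Big\}.$$
Let $\Psi(u)$ be the conditional expectation of the last two factors given $Y_s=z+\sqrt s\,u$. By Jensen's inequality, Hölder's inequality and (2.4),
$$\|\Psi\|^2\le\mathbb E\Big[R(z+B_T)^2\,\mathbf 1\Big\{\sup_{t\le2s}|B_t|\ge\tfrac12s^{9/20}\Big\}\Big]\le Ce^{-cs^{-1/10}}.$$
By (B.12), this range of $\sigma$ contributes at most $C\varepsilon^\alpha s^{-\alpha/2}e^{-cs^{-1/10}}$.

The remaining paths have $\sigma<2\varepsilon^2$. A dyadic union bound gives this event probability at most $Ce^{-c\varepsilon^{-1/5}}$, so by Cauchy–Schwarz it contributes $o(\varepsilon^\alpha)$. Summing over $j$,
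$$\mathbb E\big[(W_x+W^\flat)\mathbf 1_{\sigma<\delta}\big]\le\varepsilon^\alpha\big(Ce^{-c\delta^{-1/10}}+o(1)\big). \tag{B.14}$$

#### Step 4: the limit

Apply (B.12) with $s=\delta$ and
$$\Psi(u)=\mathbb E\big[R(Y_T)e^{-\kappa A_{\delta,T}(Y)}\mid Y_\delta=z+\sqrt\delta\,u\big],$$
for which $\|\Psi\|\le C$. Together with Step 2 and (B.14), this gives
$$\varepsilon^{-\alpha}\,\mathbb E[W_x\mathbf 1_E]=\big(1+O(\delta^{1/10})\big)\,b(E)H_\delta(z)+O\big(e^{-c\delta^{-1/10}}\big)+o(1), \tag{B.15}$$
where
$$H_\delta(z)=\delta^{-\alpha/2}\,\mathbb E\big[\psi_{n_z}(B_\delta/\sqrt\delta)\,R(z+B_T)\,e^{-\kappa A_{\delta,T}(z+B)}\big].$$
The term $o(1)$ vanishes as $\varepsilon\to0$ for fixed $\delta$. All the errors are uniform in $z$ and $E$. Each $H_\delta$ is continuous, by (2.4) and the continuity of $n\mapsto\psi_n$ in $L^2$.

First take $E$ to be the whole space. One fixed value of $\delta$ shows that $\varepsilon^{-\alpha}\mathbb EW_x$ is bounded for small $\varepsilon$. Then (B.15) bounds $H_\delta$ uniformly in small $\delta$, and so
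$$\big|\varepsilon^{-\alpha}\mathbb EW_x-b_0H_\delta(z)\big|\le C\delta^{1/10}+o(1).$$
The first term on the left does not depend on $\delta$. Hence $b_0H_\delta$ is uniformly Cauchy as $\delta\to0$, and it has a continuous limit $H$. Returning to (B.15),
$$\mathbb E[W_x\mathbf 1_E]=\varepsilon^\alpha\big(H(z)\,b(E)/b_0+o(1)\big)\qquad\text{uniformly in }z\text{ and }E. \tag{B.16}$$

It remains to show that $H>0$. By (A.4) and (2.4),
$$\mathbb E\big[\kappa A_{\delta,T}(z+B)+|\log R(z+B_T)|\big]\le C\log(1/\delta).$$
The event $\{|B_\delta|\le\sqrt\delta\}$ has a fixed positive probability, and on it $\psi_{n_z}(B_\delta/\sqrt\delta)\ge c$. Jensen's inequality conditional on this event gives $H_\delta\ge c\delta^C$. Letting $\varepsilon\to0$ in (B.15) yields $H\ge c\delta^C-Ce^{-c\delta^{-1/10}}$, which is positive for small $\delta$.

#### Proof of the first two claims

On $S$ we have $\mathcal P_0=1$, so $G(x)=\mathbb EW_x$. Since $\alpha=\lambda-1$, the boundary limit follows from (B.16).

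For $\operatorname{mar}(x)$ bounded below, (2.4) gives $G\le C$. Lemma A.1(c) and (2.1) give
$$\mathbb E|g_t(x+B_t)|^2\le C+Ct^{-2}e^{-c/t}\le C,$$
so $G\ge c$ by Jensen's inequality. This proves the first claim.

Let $f$ be the density of $p^y$ on $M$. Integrating over a collar of $\Gamma$ gives
$$\mathbb P\big(\operatorname{mar}(\bar x_0)\le\varepsilon\big)\sim\frac{\varepsilon^\lambda}\lambda\int_\Gamma Hf\,d\mathrm{vol}_\Gamma,$$
which is the second claim.

#### Proof of the third claim

By Lemma 2.1,
$$\mathbb P\big(\mathcal P_t(\bar x_t)\le a\big)=\int\mathbb E\big[W_x\mathbf 1\{\mathcal P_t(x+B_t)\le a\}\big]\,p^y(dx).$$
Restrict the integral to points with $\sqrt t\le\varepsilon\le2\sqrt t$, which have mass of order $\sqrt t$. For these points, the event $E=\{x+B_t\in\mathcal B_t(z)\}$ has probability at least $c$ and is determined by time $\varepsilon^2$. By (B.10) and (B.16), the integral is at least $ct^{(1+\alpha)/2}=ct^{\lambda/2}$.

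For the upper bound, Lemma 2.1, (2.4) and Cauchy–Schwarz give
$$\mathbb P\Big(\sup_{s\le t}r(\bar x_s)>\bar r\Big)\le\mathbb E\Big[R(\xi+B_T)\,\mathbf 1\Big\{\sup_{s\le t}|B_s|>\bar r\Big\}\Big]\le Ce^{-c/t}.$$
Almost surely $\mathcal P_s(\bar x_s)\to1$ as $s\downarrow0$. On $\{\mathcal P_t(\bar x_t)\le a\}$, let $\tau\in(0,t]$ be the largest time not exceeding $t$ at which the confidence equals $a$. This is a stopping time for the sampler, which runs toward smaller times.

Suppose $r(\bar x_\tau)\le\bar r$. Lemma A.1(c) gives $\rho(\bar x_\tau)\le C\sqrt\tau$. The point $\Pi_S\bar x_\tau$ either equals $\Pi\bar x_\tau$ or lies on $\Gamma$, so its margin is at most $C\sqrt\tau$. By Lemma A.1(b), $\mathbb E^y_{\tau,\bar x_\tau}\operatorname{mar}(\xi)^2\le Ct$.

The strong Markov property and the third claim of Lemma 2.1 now bound the conditional probability of $\{\operatorname{mar}(\bar x_0)>L\sqrt t\}$ by $Ca^{-\eta}/L^2$. This is at most $1/2$ for large $L$. Therefore
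$$\mathbb P\big(\mathcal P_t(\bar x_t)\le a\big)\le2\,\mathbb P\big(\operatorname{mar}(\bar x_0)\le L\sqrt t\big)+Ce^{-c/t}\le Ct^{\lambda/2}.\qquad∎$$

## Appendix C. Proofs related to distribution diversity

### C.1 Proof of Theorem 4.1

We use throughout that $p^y(\operatorname{mar}\le\varepsilon)/\varepsilon$ tends to a positive constant.

**First claim.** Note that $\theta\ge1$ exactly when $\eta\ge1$. The shells $E_j=\{2^{-j-1}<\operatorname{mar}\le2^{-j}\}$ have $p^y(E_j)\asymp2^{-j}$ for large $j$. Theorem 3.2 gives $q_0(E_j)\le\exp(-c2^{j\theta})$. Apply the data processing inequality to the partition formed by these shells and their complement:
$$\mathrm{KL}(p^y\|q_0)\ge c\sum_{j\ge j_0}2^{j(\theta-1)}-C.$$
This is infinite when $\theta\ge1$.

Now let $\theta<1$ and $\xi\sim p^y$. Lemma B.2 with $x=\xi$, $x'=\xi+\sqrt tZ$ and $K=1+|Z|$ gives
$$\mathrm{KL}(p_t^y\|q_t)\le\eta\,\mathbb E\big[-\log\mathcal P_t(\xi+\sqrt tZ)\big]+C\,\mathbb E(1+|Z|)^4\ \mathbb E\rho(\xi)^{-\theta}.$$
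The first expectation equals $\log(1/w)-\mathrm{KL}(p_t^y\|p_t)$, which is at most $\log(1/w)$. The last is finite because $\theta<1$. The bound is thus uniform in $t$. As $t\downarrow0$, we have $p_t^y\to p^y$ and $q_t\to q_0$ weakly. Lower semicontinuity of the divergence gives $\mathrm{KL}(p^y\|q_0)<\infty$.

**Second claim.** We have $\mathrm{KL}(p^y\|\bar q_0)=-\int\log G\,dp^y$ and $1+\chi^2(p^y\|\bar q_0)=\int G^{-1}dp^y$. Since $G\asymp\operatorname{mar}^{\lambda-1}$, the first integral is always finite. The second is finite exactly when $\lambda<2$.

**Third claim.** Let $F$ be the distribution function of the margin of one output. The smallest margin $\varepsilon_N$ among $N$ outputs satisfies $\mathbb P(\varepsilon_N>\varepsilon)=(1-F(\varepsilon))^N$, and $U_N/\varepsilon_N$ tends to a positive constant in probability.

For DDIM, take $\varepsilon=s(\log N)^{-1/\theta}$. By Theorem 3.2, $NF(\varepsilon)$ tends to zero for small fixed $s$ and to infinity for large fixed $s$. For DDPM, Theorem 3.3 gives $(1-F(sN^{-1/\lambda}))^N\to\exp(-Cs^\lambda)$. Both statements follow. ∎

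### C.2 Proof of Theorem 4.2

Fix $x$, and define
$$\phi_t(u)=\mathcal P_t(x+\sqrt t\,u),\qquad V_t(u)=\kappa t\,|g_t(x+\sqrt t\,u)|^2.$$
Since $0\le\phi_t\le1$, we have $V_t\ge\kappa|\nabla\phi_t|^2$. We first show that
$$\|\nabla f\|^2+\mathbb E[V_t(Z)f(Z)^2]\ge\frac\kappa{1+6\kappa}\operatorname{Var}\phi_t(Z)\qquad\text{whenever }\|f\|=1. \tag{C.1}$$

We may assume $f\ge0$. Choose $\mu\in[0,1]$ such that $f(Z)(\phi_t(Z)-\mu)$ has mean zero. The Gaussian Poincaré inequality gives
$$\|f(\phi_t-\mu)\|\le\|\nabla f\|+\|f\nabla\phi_t\|.$$
Since $0\le\mathbb Ef(Z)\le1$, it also gives
$$\|1-f\|^2=2-2\,\mathbb Ef(Z)\le2\operatorname{Var}f(Z)\le2\|\nabla f\|^2.$$
Consequently,
$$\sqrt{\operatorname{Var}\phi_t(Z)}\le\|\phi_t-\mu\|\le(1+\sqrt2)\|\nabla f\|+\|f\nabla\phi_t\|.$$
Cauchy–Schwarz and $(1+\sqrt2)^2<6$ now yield (C.1).

In the time variable $\tau=\frac12\log t$, the process $B_t/\sqrt t$ is a stationary Ornstein–Uhlenbeck process with generator $\Delta-u\cdot\nabla$. Moreover,
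$$\kappa A_{s,T}(x+B)=\int_s^TV_t(B_t/\sqrt t)\,\frac{dt}{2t}.$$
Fix $s>0$, partition $[\frac12\log s,\frac12\log T]$, and freeze the time index of $V_t$ on each interval. By (C.1), the Feynman–Kac operator for an interval of length $h$ has $L^2$ norm at most
$$\exp\Big(-\frac{h\kappa}{1+6\kappa}\operatorname{Var}\phi_t(Z)\Big).$$
Apply the product of these operators to $R(x+\sqrt T\,\cdot)$ and pair the result with the constant function $1$.

On $[s,T]\times\mathbb R^d$, the potential is continuous and bounded. Refining the partition and using dominated convergence gives
$$\mathbb E\big[R(x+B_T)e^{-\kappa A_{s,T}(x+B)}\big]\le\big(\mathbb ER(x+\sqrt TZ)^2\big)^{1/2}\exp\Big(-\frac\kappa{1+6\kappa}\int_s^T\operatorname{Var}\phi_t(Z)\,\frac{dt}{2t}\Big).$$
Letting $s\downarrow0$ and applying (2.5) completes the proof. ∎
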